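# A short proof of cluster consistency for predictors grouped by network-wide metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a regression has many predictors, it is useful to group those that relate to the response in similar ways. Park, Vidyashankar and McElroy do this by selecting predictors, placing them on a weighted network, and comparing network-wide metrics through a sequence of tests. Their main theorem states that the population clusters are recovered with probability tending to one. We derive this conclusion from the law of large numbers and Chebyshev's inequality, under weaker assumptions on the penalty and the weights. One scalar lemma handles both selection and clustering, so neither an oracle property nor a limit distribution is needed. We make explicit two conditions that the original proof needs but does not list, one on the test levels and one on the variance at the edge of a cluster. Counterexamples show that the theorem is false if either is omitted.

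KEYWORDS: Implicit network, Supervised clustering, Sequential testing, Screen and clean.

## 1. Introduction

In genomics, sports analytics and other fields with many recorded features, groups of predictors are often easier to interpret than single ones. Groups can be formed from the dependence among the predictors, as in Bühlmann et al. (2013), but such groups need not reflect how the predictors act on the response.

Park, Vidyashankar and McElroy (2024), henceforth PVM, proposed a supervised alternative. On one half of the data they select predictors by penalized least squares followed by t-tests. On the other half they estimate a network-wide metric (NWM) for each selected predictor, and they extract clusters one at a time by testing differences of metrics. Their main result, Theorem 8, is the consistency of these clusters.

The only proof of that theorem known to us is theirs. It starts from the oracle property of Fan and Li (2001). The dimension-matching method of Khalili and Vidyashankar (2018) then gives a post-selection central limit theorem. Second-order expansions carry this limit to each metric, and further matrix calculus treats partial correlation weights. Yet the procedure makes only finitely many yes-or-no decisions. How much of the distribution theory is needed to show that they are all correct?

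We show that none of it is, using familiar ideas. Tests with slowly vanishing levels were used for consistent model selection by Pötscher (1983) and Bauer, Pötscher and Hackl (1988), and our Lemma 1 is a version of their argument. Wasserman and Roeder (2009) showed that a penalized fit need only retain the active predictors, because subsequent t-tests can remove the others. Vogt and Linton (2017) recovered groups one at a time by thresholding accurately estimated distances. Our contribution is to show that these ideas cover the whole PVM procedure.

The paper does three things. First, it proves selection consistency directly, for any local minimizer and any penalty whose Lipschitz constant tends to zero. Second, it proves cluster consistency by applying the same lemma again, for both metrics and both types of weights at once. Third, it corrects the statement of the theorem. PVM's proof takes for granted that the tests have power tending to one and that the limiting variances are positive. Neither follows from the listed assumptions, and Theorem 8 is false as printed. We add the weakest condition on the levels that works for all models, and we require positive variance only for pairs exactly at the threshold.

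Section 2 defines the network and its metrics, and Section 3 defines the estimators. Section 4 states the main theorem, and Section 5 concludes. The assumptions are listed and compared with those of PVM in Appendix A. All proofs are in Appendix B.

## 2. Implicit Network and Network-wide Metrics

Let $(Y_t,X_t)$, $1\le t\le n$, be independent copies of $(Y,X)$, where $X\in\mathbb R^p$ and
$$Y=X'\beta+\epsilon .$$
As in PVM's asymptotic theory, $p$ and the law of $(Y,X)$ do not vary with $n$. Let $S=\{j:\beta_j\ne0\}$ be the active set, and put $q=|S|$.

The implicit network is the complete graph on $S$ with weight $f(\theta_i,\theta_j)$ on the edge between $i$ and $j$. There are two choices of $\theta\in\mathbb R^S$.

- **Regression weights:** $\theta_i=\beta_i$.
- **Partial correlation weights:** $\theta_i=(1+\rho_i)/2$, where $\rho_i$ is the partial correlation of $Y$ and predictor $i$ given the other active predictors.

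**Definition 1.** For $x\in\mathbb R^S$, the **degree centrality** and, when $q\ge3$, the **clustering coefficient** of vertex $i$ are
$$D_i(x)=\sum_{j\in S\setminus\{i\}}f(x_i,x_j),\qquad 
C_i(x)=\frac{1}{(q-1)(q-2)}\sum_{\substack{j,k\in S\setminus\{i\}\\ j\ne k}}f(x_j,x_k).$$

We write $M_i(\cdot)$ for whichever metric is in use, and set $M_i=M_i(\theta)$ and $g_{ij}(x)=M_i(x)-M_j(x)$.

## 3. Post-selection Estimators

This section recalls the estimators of PVM. The sample is split, without looking at the data, into two parts of size $m=\lfloor n/2\rfloor$. Let $c_n$ be the critical value for tests of level $\alpha_n$. If a quantity that the procedure needs is undefined, we count its output as wrong.

### 3.1 Selecting the predictors

On either part, let $G=m^{-1}\sum_tX_tX_t'$, and let $G_A$ be its principal submatrix indexed by $A\subseteq\{1,\dots,p\}$. Least squares on the predictors in $A$ gives coefficients $\hat\beta^A$ and residual mean square $\hat\sigma_A^2$. Put
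$$\hat\Omega^A=\hat\sigma_A^2\,G_A^{-1},\qquad s_j^A=(\hat\Omega^A_{jj}/m)^{1/2}.$$

Using the first part, let $\tilde\beta$ be any local minimizer of
$$b\mapsto\frac1{2m}\sum_t(Y_t-X_t'b)^2+\sum_{j=1}^p\pi_n(|b_j|),\tag{1}$$
where $\pi_n$ is the penalty. Let $\hat A$ be the support of $\tilde\beta$. The selected set is obtained by t-tests on the same part:
$$\hat S=\{j\in\hat A:\ |\hat\beta_j^{\hat A}|>c_n s_j^{\hat A}\}.\tag{2}$$

### 3.2 Estimating the NWM and their standard errors

The remaining estimates use the second part. We define them for the set $S$, and the procedure applies the same formulas to $\hat S$.

For regression weights, $\hat\theta=\hat\beta^S$ and $\hat\Omega=\hat\Omega^S$. For partial correlation weights, let $Z$ list the monomials of degree one and two in $(Y,X_S)$, and write $\theta=h(EZ)$. Then $\hat\theta=h(\bar Z)$ and $\hat\Omega=J\,\widehat{\operatorname{Cov}}(Z)\,J'$, where $J$ is the Jacobian of $h$ at the sample mean $\bar Z$.

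In both cases, the estimated metrics and the plug-in standard errors of their differences are
$$\hat M_i=M_i(\hat\theta),\qquad s_{ij}=\big(\nabla g_{ij}(\hat\theta)'\,\hat\Omega\,\nabla g_{ij}(\hat\theta)/m\big)^{1/2}.$$
The next result contains all that we need about the estimators.

**Proposition 1.** Suppose that (R1), (R3) and (R4) of Appendix A are satisfied.

**[1]** $P(\hat S=S)\to1$.

**[2]** The estimates computed for $S$ satisfy $\hat\theta=\theta+O_P(n^{-1/2})$ and $\hat\Omega\xrightarrow{P}\Omega$ for a constant matrix $\Omega$.

## 4. Recovery of the Clusters

### 4.1 Population clusters

Fix $\tau\ge0$ and let $R_1=S$. As long as $R_k$ is nonempty, define
$$\mathcal C^{(k)}=\Big\{j\in R_k:\ \max_{i\in R_k}M_i-M_j\le\tau\Big\},\qquad R_{k+1}=R_k\setminus\mathcal C^{(k)}.\tag{3}$$
This partitions $S$ into $K=K(\tau)$ clusters.

### 4.2 Clustering by sequential tests

PVM test the hypothesis $|M_i-M_j|\le\tau$ with the statistic $(|\hat M_i-\hat M_j|-\tau)/s_{ij}$. The hypothesis is therefore accepted when
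$$|\hat M_i-\hat M_j|\le\tau+c_ns_{ij}.\tag{4}$$

> **Algorithm 1** (PVM).
>
> **Step 1.** Set $R=\hat S$ and $k=1$.
>
> **Step 2.** Choose an anchor $i\in R$ that maximizes $\hat M_i$, breaking ties arbitrarily.
>
> **Step 3.** Let $\hat{\mathcal C}^{(k)}$ consist of those $j\in R$ that satisfy (4), and delete them from $R$.
>
> **Step 4.** Stop if $k=K$ or $R$ is empty. Otherwise increase $k$ by one and return to Step 2.

We read PVM's pseudocode as deleting every cluster already found, in agreement with (3). Their pseudocode writes the anchor in terms of the unknown $M_i$, and our proof covers that choice too.

**Theorem 1 (Cluster consistency).** Suppose that (R1)–(R5) of Appendix A are satisfied. Then, for either metric and either type of weights,
$$P\big(\hat{\mathcal C}^{(k)}=\mathcal C^{(k)}\text{ for all }k=1,\dots,K\big)\to1\qquad\text{as }n\to\infty .$$

The theorem allows tied metrics, as well as metrics that differ by exactly $\tau$.

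### 4.3 The two added conditions

Conditions (R1)–(R3) hold in PVM's setting, and $c_n\to\infty$ is their assumption $\alpha_n\to0$. The additions are $c_n=o(\sqrt n)$ in (R4) and the variance condition (R5). Our last result shows that neither can be deleted. It plays no part in the proof of Theorem 1.

**Proposition 2.** In each case below there are a model, a weight function, a penalty and a threshold $\tau>0$ that satisfy PVM's assumptions (A1)–(A3) and (P1)–(P6), as well as (R1)–(R3), but for which $P(\hat{\mathcal C}^{(k)}=\mathcal C^{(k)})\not\to1$ for some $k$.

**[1]** The sequence $c_n$ tends to infinity but is not $o(\sqrt n)$, as happens for $\alpha_n=e^{-n}$. Here the example also satisfies (R5).

**[2]** The sequence $c_n$ satisfies (R4), but (R5) is not imposed.

## 5. Concluding Remarks

The PVM clusters are consistent because every estimation error is $O_P(n^{-1/2})$, while each test allows a margin of order at most $c_n/\sqrt n$. This margin eventually falls below every fixed gap, and at the threshold it exceeds the error. Limit distributions remain useful for confidence statements about the metrics, but they are not needed for recovery.

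The proof gives a little more than was stated. It covers the lasso and does not use the independence of the two parts. The number $K$ need not be known, since with probability tending to one $R$ is exhausted after exactly $K$ rounds. Condition (R5) can be dropped if $s_{ij}$ is replaced by $\max(s_{ij},m^{-1/2})$, because Lemma 1 then applies with $v\ge1$. Like the original theorem, ours concerns a fixed model and makes no claim for growing $p$.

## Appendix A. Regularity Conditions

- **(R1)** $E\epsilon=0$, $E[\epsilon X]=0$, $0<\sigma^2=E\epsilon^2<\infty$ and $E\|\epsilon X\|^2<\infty$. The matrix $\operatorname{Cov}(X)$ is finite and positive definite. For partial correlation weights, $(Y,X_S)$ has finite fourth moments.
- **(R2)** $f$ is continuously differentiable near each point $(\theta_i,\theta_j)$ with $i\ne j$.
- **(R3)** $\pi_n$ is $\lambda_n$-Lipschitz on $[0,\infty)$, and $\lambda_n\to0$.
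- **(R4)** $c_n\to\infty$ and $c_n=o(\sqrt n)$.
- **(R5)** If $i\ne j$ and $|M_i-M_j|=\tau$, then $v_{ij}:=\nabla g_{ij}(\theta)'\,\Omega\,\nabla g_{ij}(\theta)$ is positive. Here $\Omega$ is the limit in Proposition 1.

**Comparison with PVM.** Condition (R1) describes their model, with the moments that their covariance formulas presuppose. Their Theorem 1 uses the formula for centered homoscedastic errors, for which $E\|\epsilon X\|^2=\sigma^2E\|X\|^2$. Their Theorem 3 involves fourth moments. Condition (R2) is weaker than their (A3), which asks for two continuous derivatives. We do not use (A1), that $f$ vanishes exactly on the diagonal, or (A2), that the Jacobians of the metrics are nonzero.

Their penalty $p_\lambda(u)=\int_0^up'_\lambda$ satisfies $0\le p_\lambda'\le\lambda$ by (P1)–(P2), and $\lambda_n\to0$ by (P5). Hence (R3) holds both for $\pi_n=p_{\lambda_n}$, the scaling of Fan and Li, and for $\pi_n=p_{\lambda_n}/(2m)$, the scaling that PVM display.

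For normal critical values, $c_n^2\sim2\log(1/\alpha_n)$ as $\alpha_n\to0$. Thus (R4) says that $\alpha_n\to0$ and $\log(1/\alpha_n)=o(n)$. Different tests may use different critical values, provided each sequence satisfies (R4).

Condition (R5) is vacuous for all but finitely many $\tau$. It holds for every $\tau$ when the limiting covariance matrix of the metrics is positive definite, as PVM assert in their Theorems 2 and 5.

## Appendix B. Proofs

We abbreviate "with probability tending to one" to *whp*. Finitely many events that each hold whp also hold simultaneously whp.

**Lemma 1.** Let $g\in\mathbb R$ and $\tau,v\ge0$ be constants, with $v>0$ if $|g|=\tau$. Let $\hat g$ and $s\ge0$ be statistics with $\hat g=g+O_P(n^{-1/2})$ and $ms^2\xrightarrow{P}v$. Under (R4), whp
$$|\hat g|\le\tau+c_ns\quad\Longleftrightarrow\quad|g|\le\tau .$$

*Proof.* Put $T=|\hat g|-\tau-c_ns$. Since $c_n=o(\sqrt n)$, we have $T\xrightarrow{P}|g|-\tau$. This settles the case $|g|\ne\tau$. If $|g|=\tau$, then
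$$\sqrt m\,T\le\sqrt m\,|\hat g-g|-c_n\sqrt m\,s=O_P(1)-c_n\big(\sqrt v+o_P(1)\big),$$
which is negative whp because $v>0$ and $c_n\to\infty$. ∎

### Proof of Proposition 1

On either part, put $w=m^{-1}\sum_t\epsilon_tX_t$. Chebyshev's inequality gives $w=O_P(n^{-1/2})$. The law of large numbers gives $G\xrightarrow{P}V:=E[XX']$, which is positive definite. For each fixed $A\supseteq S$, whenever $G$ is invertible,
$$\hat\beta^A-\beta_A=G_A^{-1}w_A,\qquad 
\hat\sigma_A^2=\frac{m}{m-|A|}\Big(\frac1m\sum_t\epsilon_t^2-w_A'G_A^{-1}w_A\Big).$$
Consequently
$$\hat\beta^A=\beta_A+O_P(n^{-1/2}),\qquad\hat\Omega^A\xrightarrow{P}\sigma^2V_A^{-1}.\tag{5}$$

**Proof of [1].** The quadratic term of (1) has gradient $G(b-\beta)-w$. At a local minimizer, no coordinate of this gradient exceeds $\lambda_n$ in absolute value. Otherwise, by (R3), a small move in that coordinate would decrease (1). Hence
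$$\tilde\beta-\beta=G^{-1}\big(w+O(\lambda_n)\big)\xrightarrow{P}0,$$
and so $\hat A\supseteq S$ whp.

For each $A\supseteq S$ and $j\in A$, (5) lets us apply Lemma 1 with $g=\beta_j$, $\tau=0$ and $v=\sigma^2(V_A^{-1})_{jj}>0$. There are finitely many such pairs. Thus whp all of them satisfy
$$|\hat\beta_j^A|>c_ns_j^A\quad\Longleftrightarrow\quad j\in S .$$
Taking $A=\hat A$ and using (2) gives $\hat S=S$ whp.

**Proof of [2].** For regression weights this is (5) with $A=S$. For partial correlation weights, $(Y,X_S)$ is an invertible linear image of $(\epsilon,X_S)$, so its covariance matrix is positive definite. Therefore $h$ is smooth near $EZ$. Since $E\|Z\|^2<\infty$, we have $\bar Z=EZ+O_P(n^{-1/2})$ and $\widehat{\operatorname{Cov}}(Z)\xrightarrow{P}\operatorname{Cov}(Z)$. Both claims follow because $h$ is Lipschitz near $EZ$ and its Jacobian is continuous there. ∎

### Proof of Theorem 1

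By Proposition 1[1], the output agrees whp with that of the algorithm run on $S$, so it suffices to study the latter. By (R2), each $M_i(\cdot)$ is continuously differentiable, and hence Lipschitz, near $\theta$. Proposition 1[2] then gives
$$\hat M_i=M_i+O_P(n^{-1/2}),\qquad ms_{ij}^2\xrightarrow{P}v_{ij}.$$
It follows that whp, for all $i,j\in S$:

(a) $M_i>M_j$ implies $\hat M_i>\hat M_j$;

(b) inequality (4) holds if and only if $|M_i-M_j|\le\tau$.

Statement (a) follows from the consistency of the $\hat M_i$. Statement (b) is trivial for $i=j$. For $i\ne j$ it is Lemma 1 with $g=M_i-M_j$, whose variance hypothesis is (R5).

On this event, suppose that round $k$ starts with $R=R_k$, as it does for $k=1$. By (a), the anchor $i$ satisfies $M_i=\max_{l\in R_k}M_l$. By (b) and (3),
$$\hat{\mathcal C}^{(k)}=\{j\in R_k:\ M_i-M_j\le\tau\}=\mathcal C^{(k)}.$$
The remaining set is then $R_{k+1}$, and induction on $k$ finishes the proof. ∎

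### Proof of Proposition 2

In both examples, $X\sim N(0,I_4)$ and $\epsilon\sim N(0,1)$ are independent, and the penalty is SCAD with $\lambda_n=n^{-1/4}$. We use regression weights and degree centrality. The active set is $S=\{1,2,3\}$, so $\Omega=I_3$.

**Proof of [1].** There is $\eta\in(0,1)$ such that $c_n\ge\eta\sqrt m$ along a subsequence. Take
$$\beta=(1,1,2,0)',\qquad f(x,y)=(x-y)^2,\qquad\tau=1-\eta .$$
The degrees are $(1,1,2)$. Hence (R5) is vacuous, and the clusters are $\{3\}$ and $\{1,2\}$. Since $\nabla g_{31}(\theta)=(0,-2,2)'$, we have $v_{31}=8$. Along the subsequence,
$$\tau+c_ns_{31}\ge1+(\sqrt8-1)\eta+o_P(1),\qquad|\hat M_3-\hat M_1|=1+o_P(1).$$
So whp the algorithm run on $S$ takes 3 as its first anchor and wrongly places 1 with it.

A correct output requires $\hat S\supseteq S$. On the other hand, $\hat S\subseteq S$ whp, because the exclusion of inactive predictors in Proposition 1 used $c_n\to\infty$ but not $c_n=o(\sqrt n)$. The probability that both clusters are correct therefore tends to zero along the subsequence.

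**Proof of [2].** Wald statistics are known to behave irregularly where a gradient vanishes; see Dufour, Renault and Zinde-Walsh (2013). We use a function with nearly flat steps accumulating at such a point.

Let $\chi\ge0$ be smooth, supported in $(1,2)$, and equal to one on $[5/4,7/4]$. Define
$$\psi(u)=u^4+\sum_{l\ge1}8^{-l}\chi(2^lu).$$
The summands have disjoint supports, and the series converges uniformly together with its first two derivatives. Thus $\psi$ is twice continuously differentiable, with $\psi(0)=\psi'(0)=0$. By a partition of unity, choose a twice continuously differentiable $\phi$, positive on $(0,\infty)$, such that
$$\phi(r)=\begin{cases}r^2&\text{near }0,\\ 1&\text{near }1,\\ 2+\psi(r-2)&\text{near }2,\\ r&\text{near }3.\end{cases}$$

Take $f(x,y)=\phi(|x-y|)$, $\beta=(1,2,4,0)'$ and $\tau=1$. Conditions (A1) and (A3) are clear, and (A2) holds because $\phi'(3)=1$ while $\phi'(1)=\phi'(2)=0$. The degrees are $(4,3,5)$, so $\mathcal C^{(1)}=\{1,3\}$.

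Put $U=\hat\theta_3-\hat\theta_2-2$. Then whp $\hat S=S$, the first anchor is 3, and
$$\hat M_3-\hat M_1-\tau=\psi(U),\qquad s_{31}=|\psi'(U)|\,O_P(m^{-1/2}).$$
By the central limit theorem, $\sqrt m\,U$ converges in law to $N(0,2)$. Along the subsequence $m=4^l$, the event $\{5/4<2^lU<7/4\}$ therefore has a positive limiting probability. On this event,
$$\psi(U)\ge8^{-l}=m^{-3/2},\qquad0<\psi'(U)=4U^3\le32\,m^{-3/2}.$$
By (R4), $c_ns_{31}=o_P(m^{-3/2})$ on the same event. Hence, with probability bounded away from zero along the subsequence, (4) fails and $1\notin\hat{\mathcal C}^{(1)}$. ∎

## References

Bauer, P., Pötscher, B. M., and Hackl, P. (1988), "Model selection by multiple test procedures," *Statistics*, 19, 39–44.

Bühlmann, P., Rütimann, P., van de Geer, S., and Zhang, C.-H. (2013), "Correlated variables in regression: clustering and sparse estimation," *Journal of Statistical Planning and Inference*, 143, 1835–1858.

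Dufour, J.-M., Renault, E., and Zinde-Walsh, V. (2013), "Wald tests when restrictions are locally singular," arXiv:1312.0569.

Fan, J. and Li, R. (2001), "Variable selection via nonconcave penalized likelihood and its oracle properties," *Journal of the American Statistical Association*, 96, 1348–1360.

Khalili, A. and Vidyashankar, A. N. (2018), "Hypothesis testing in finite mixture of regressions: sparsity and model selection uncertainty," *Canadian Journal of Statistics*, 46, 429–457.

Park, B. W., Vidyashankar, A. N., and McElroy, T. S. (2024), "Grouping predictors via network-wide metrics," arXiv:2405.02715.

Pötscher, B. M. (1983), "Order estimation in ARMA-models by Lagrangian multiplier tests," *The Annals of Statistics*, 11, 872–885.

Vogt, M. and Linton, O. (2017), "Classification of non-parametric regression functions in longitudinal data models," *Journal of the Royal Statistical Society, Series B*, 79, 5–27.

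Wasserman, L. and Roeder, K. (2009), "High-dimensional variable selection," *The Annals of Statistics*, 37, 2178–2201.
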